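# A Short Proof of the Estimation Error Bounds for Learning under Delayed Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the estimation error of binary classifiers trained from labels that arrive late. Yasui and Kato proposed two methods for this problem: convDF minimizes an unbiased empirical risk, and nnDF minimizes its non-negative correction. Their bound for nnDF rests on an analysis of the bias of the correction and on a symmetrization inequality for corrected risks. We show that neither is needed. The corrected risk is the maximum of two ordinary empirical sums, so a single one-sided uniform bound on the unbiased risk controls both methods. The proof is self-contained apart from McDiarmid's inequality. It also removes two hypotheses and the bias term, and it lowers the constants.

## 1 Introduction

Suppose that a classifier must be trained before all labels have settled. In online advertising, for instance, a click is recorded as negative until a purchase occurs, so some recent positive samples carry the wrong label. This problem is called learning under delayed feedback (*DF learning*) [1].

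One line of work models the delay [1]. Another assumes that labels become correct after a fixed time window. Yasui and Kato [11] take the second approach. They use older samples to correct the empirical risk (convDF), and they truncate its negative-class part at zero to limit overfitting (nnDF). Their main theoretical results, Theorems 2 and 3 of [11], bound the estimation errors of these methods. The proof for nnDF follows Kiryo et al. [3]. It bounds the probability that the truncation is active, deduces a bound on the bias, and then symmetrizes a nonlinear empirical process.

In this paper, we bypass these three steps. At the learned classifier, the truncation only raises the empirical risk, so it can be dropped. It remains only at one fixed comparator, where it costs a union bound over two events.

Our contributions are (i) one short proof for both methods; (ii) the removal of the lower bound on the negative-class risk, of closure under negation, and of the bias term; and (iii) a supplementary argument for empirical Rademacher complexities, which appear in the statements of [11] although the proofs there yield expected ones.

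## 2 Problem Setting

Let $(X,C)\in\mathcal X\times\{-1,+1\}$ be a feature and its true class. For a loss $\ell$, the risk of $g:\mathcal X\to\mathbb R$ is
$$J(g)=\mathbb E[\ell(Cg(X))].$$
Let $\mathcal H$ be a class of functions with $\|g\|_\infty\le C_g$. On $[-C_g,C_g]$, we assume that $0\le\ell\le C_\ell$ and that $\ell$ is $L$-Lipschitz. The composite loss $\tilde\ell(z)=\ell(z)-\ell(-z)$ then has a Lipschitz constant $\tilde L\le 2L$.

The comparator $g^*$ is any fixed element of $\mathcal H$, for example a risk minimizer. As usual, suprema are assumed measurable and empirical minimizers are assumed to exist.

### 2.1 Data Generating Process

Sample $i\in\mathcal D=\{1,\dots,N\}$ has a record $Z_i=(X_i,C_i,A_i,Y_i(\cdot))$. Here $(X_i,C_i)$ has the law of $(X,C)$, $A_i$ is the arrival time, and $Y_i(e)\in\{-1,+1\}$ is the label visible after elapsed time $e$. A visible positive label is always correct. At the training time $T$, we see $Y_i=Y_i(T-A_i)$. The records are independent but need not be identically distributed.

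### 2.2 Time Window, Stationarity, and the Oracle Dataset

**Assumption 1 (Time window).** $Y_i(e)=C_i$ whenever $e\ge\tau$.

The oracle dataset $\mathcal E\subseteq\mathcal D$ consists of the $M\ge1$ samples that arrived by time $T-\tau$. As in the proofs of [11], this index set is treated as fixed. Define
$$V_i=\mathbf 1[C_i=+1,\ Y_i=-1],\qquad W_j=\mathbf 1[C_j=+1,\ Y_j(T-\tau-A_j)=-1]$$
for $i\in\mathcal D$ and $j\in\mathcal E$, and put $W_i=0$ outside $\mathcal E$. The unobserved $V_i$ marks a sample that is mislabeled now. The observed $W_j$ marks one that was mislabeled at time $T-\tau$.

**Assumption 2 (Stationarity of mislabeling).** For every bounded measurable $\phi$,
$$\frac1M\sum_{j\in\mathcal E}\mathbb E[W_j\phi(X_j)]=\frac1N\sum_{i\in\mathcal D}\mathbb E[V_i\phi(X_i)].$$

This is the form in which Section 3.2 of [11] uses stationarity, and the theorems there rely on it. It holds if the law of $(X_i,C_i,Y_i(e))$ given $A_i$ depends only on $e$, and each elapsed time $e<\tau$ has the same expected frequency in $\mathcal D$ at time $T$ as in $\mathcal E$ at time $T-\tau$. Indeed, the two sides are then the same mixture over $e<\tau$. The condition on frequencies is not stated in [11]. Appendix B shows that the original theorems can fail without it.

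## 3 Unbiased and Non-negative Risk Estimators

The positive and negative parts of the empirical risk are
$$\widehat J^{(\pm)}(g)=\frac1N\sum_{i\in\mathcal D}\mathbf 1[Y_i=\pm1]\,\ell(\pm g(X_i))\ \pm\ \frac1M\sum_{j\in\mathcal E}W_j\,\ell(\pm g(X_j)).$$
The convDF classifier $\hat g$ and the nnDF classifier $\tilde g$ minimize, respectively,
$$\widehat J=\widehat J^{(+)}+\widehat J^{(-)}\qquad\text{and}\qquad\widetilde J=\widehat J^{(+)}+\max\{\widehat J^{(-)},0\}$$
over $\mathcal H$. (The definition of $\widetilde J$ in [11] has "min" for "max". This is a misprint, as the analysis there uses $\widetilde J\ge\widehat J$.)

Assumption 2 enters our proofs only through the following lemma.

**Lemma 1.** For every $g\in\mathcal H$, we have $\mathbb E\widehat J(g)=J(g)$ and $\mathbb E\widehat J^{(+)}(g)\le J(g)$.

## 4 Theoretical Analysis

We first state the bounds and then deduce those of [11]. The proofs are in Appendix A.

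### 4.1 Estimation Error Bounds

With independent uniform signs $\sigma_i$, the empirical Rademacher complexities are
$$\mathcal R_{\mathcal D}=\frac1N\mathbb E_\sigma\sup_{g\in\mathcal H}\sum_{i\in\mathcal D}\sigma_ig(X_i),\qquad \mathcal R_{\mathcal E}=\frac1M\mathbb E_\sigma\sup_{g\in\mathcal H}\sum_{j\in\mathcal E}\sigma_jg(X_j).$$
Both are non-negative. For $\delta\in(0,1)$, put
$$\mathcal R=L\mathcal R_{\mathcal D}+\tilde L\mathcal R_{\mathcal E},\qquad C_\delta=C_\ell\sqrt{2\log(2/\delta)},\qquad\varepsilon_\delta=C_\delta\sqrt{5/N+4/M}.$$

**Theorem 1 (Estimation error of convDF and nnDF).** Each of the following holds with probability at least $1-\delta$:
$$\max\{J(\hat g),J(\tilde g)\}-J(g^*)\le2\,\mathbb E\mathcal R+\varepsilon_\delta,\tag{1}$$
$$\max\{\widehat J(\hat g),\widetilde J(\tilde g)\}-J(g^*)\le\varepsilon_\delta/2.\tag{2}$$

The next result replaces the expected complexity by the observed one, with no loss in the confidence term. It is not used for Theorem 1.

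**Theorem 2 (Data-dependent form).** With probability at least $1-\delta$,
$$\max\{J(\hat g),J(\tilde g)\}-J(g^*)\le8\mathcal R+\varepsilon_\delta.\tag{3}$$

### 4.2 Recovery of the Original Theorems

Let $\chi_{N,M}=\sqrt{3/N}+\sqrt{1/M}$. The upper bounds in Theorems 2 and 3 of [11] are
$$\begin{aligned}
\text{convDF:}&\quad 8C_\ell(\mathcal R_{\mathcal D}+\mathcal R_{\mathcal E})+2C_\delta\chi_{N,M},\\
\text{nnDF:}&\quad 16C_\ell(\mathcal R_{\mathcal D}+\mathcal R_{\mathcal E})+2C_\delta\chi_{N,M}+2C_\ell\Delta.
\end{aligned}$$
Both assume $\mathcal H=-\mathcal H$. The second also assumes that the negative-class risk is uniformly at least some $\alpha>0$, and $\Delta>0$ is an exponential term depending on $\alpha$.

The statements and proofs in [11] concern slightly different quantities. Since $\varepsilon_\delta\le2C_\delta\chi_{N,M}$, our results cover each reading.

- **The printed statements** bound $\widehat J(\hat g)-J(g^*)$ and $\widetilde J(\tilde g)-J(g^*)$. They follow from (2), with no complexity term at all.
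- **The proofs** bound the excess risk by expected complexities. They also use $C_\ell$ as a Lipschitz constant, of $\ell$ for nnDF and of both $\ell$ and $\tilde\ell$ for convDF. Some such convention is necessary (Appendix B). Whenever $L\le C_\ell$, (1) gives both bounds, with coefficients $(2,4)$ in place of $(8,8)$ and $(16,16)$.
- **The excess risk with empirical complexities** is not treated by the proofs in [11]. Under the same Lipschitz convention, (3) gives both bounds in this form as well.

In no case do we need $\alpha$, $\Delta$, or closure under negation.

## 5 Related Work

The closest earlier argument is that of Kiryo et al. [3], who introduced the non-negative correction for positive-unlabeled learning. Lu et al. [5] extended it to other corrections. Kato and Teshima [2] gave the general symmetrization inequality for Lipschitz corrections that [11] invokes. Bias analysis under a positivity assumption is still used in recent work [9, 10]. For example, the corrected bound for confidence-difference classification presented in [10] has the same complexity coefficient as the uncorrected one, but it keeps both that assumption and the bias term.

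The inequality $\widetilde J\ge\widehat J$ is noted in [3, 11], where it explains why the corrected risk is biased. We use it to remove the correction from the uniform deviation. Kiryo et al. remarked that the gap between their corrected and uncorrected bounds comes mainly from the proof technique. Theorem 1 closes the corresponding gap in DF learning. Table 1 compares the two proofs.

**Table 1: Ingredients of the bound for nnDF.**

| | Yasui and Kato [11] | Theorem 1 |
|---|---|---|
| Probability that the truncation is active | Estimated | Not needed |
| Bias of $\widetilde J$ | Estimated | Not needed |
| Symmetrization through the truncation | Cited from [2] | Not needed |
| Uniform deviation | Two-sided, for $\widetilde J$ | One-sided, for $\widehat J$ |
| $\alpha>0$ and $\mathcal H=-\mathcal H$ | Assumed | Not needed |
| Bound for convDF | Separate proof | Same proof |

The remaining tools are classical. Splitting the excess risk into a one-sided supremum and a deviation at the comparator is standard [8, Chapter 26]. Lemma 2 below is ordinary symmetrization and contraction [4], and its contraction step follows [8, Lemma 26.9]. Theorem 2 adapts the martingale proof of McDiarmid's inequality [6], with a potential in the spirit of the relaxations of Rakhlin et al. [7].

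## 6 Conclusion

We derived the estimation error bounds of convDF and nnDF from one argument, with fewer hypotheses and smaller constants. The only property of the correction that we used is that it takes the maximum of an unbiased empirical risk and another empirical sum whose mean is no larger.

## Appendix A: Proofs

We use one external result.

**Proposition 1 (McDiarmid's inequality [6]).** Let $F$ be a measurable function of independent variables $Z_1,\dots,Z_N$. If changing $Z_i$ alone changes $F$ by at most $d_i$, then for $t>0$,
$$\Pr(F-\mathbb EF>t)\le\exp\Big(-2t^2\Big/\sum_id_i^2\Big).$$

All suprema below are over $\mathcal H$. Write $\widehat J=\sum_if_i$, where
$$f_i(g)=\frac1N\ell(Y_ig(X_i))+\frac{W_i}M\tilde\ell(g(X_i))$$
depends only on the record $Z_i$. Both $f_i$ and the $i$-th summand of $\widehat J^{(+)}$ take values in fixed intervals of length $c_i$, where
$$c_i=C_\ell\Big(\frac1N+\frac{2\cdot\mathbf 1[i\in\mathcal E]}M\Big),\qquad v:=\sum_ic_i^2=C_\ell^2\Big(\frac5N+\frac4M\Big).$$
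Thus $\exp(-\varepsilon_\delta^2/(2v))=\delta/2$. Finally, let
$$\Phi=\sup_g\big[J(g)-\widehat J(g)\big],\qquad Q=2\,\mathbb E_\sigma\sup_g\sum_i\sigma_if_i(g).$$

**Lemma 2.** $\mathbb E\Phi\le\mathbb EQ$ and $Q\le2\mathcal R$.

### A.1 Proof of Lemma 1

Substitute $\mathbf 1[Y_i=\pm1]=\mathbf 1[C_i=\pm1]\mp V_i$ into $\widehat J^{(\pm)}$. By Assumption 2, the terms in $V$ and $W$ cancel in expectation, so
$$\mathbb E\widehat J^{(\pm)}(g)=\mathbb E\big[\mathbf 1[C=\pm1]\,\ell(\pm g(X))\big].$$
These two numbers are non-negative and sum to $J(g)$. ∎

### A.2 Proof of Lemma 2

For bounded $u,\phi:\mathcal H\to\mathbb R$ and a single uniform sign $\sigma$,
$$\begin{aligned}\mathbb E_\sigma\sup[u+2\sigma\phi]&=\sup[u/2+\phi]+\sup[u/2-\phi]\\&=\sup_{g,h}\Big[\frac{u(g)+u(h)}2+|\phi(g)-\phi(h)|\Big].\end{aligned}\tag{4}$$
The absolute value may be inserted because $g$ and $h$ can be exchanged.

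If $\phi$ is random and $u$ is fixed, then
$$\sup[u+\mathbb E\phi-\phi]\le\mathbb E\sup[u/2+\phi]+\sup[u/2-\phi].$$
By (4), it follows that $\mathbb E\sup[u+\mathbb E\phi-\phi]\le\mathbb E\sup[u+2\sigma\phi]$. Lemma 1 gives $\Phi=\sup\sum_i(\mathbb Ef_i-f_i)$. Replace $\mathbb Ef_i-f_i$ by $2\sigma_if_i$ one index at a time, conditioning on the other records and signs. This proves $\mathbb E\Phi\le\mathbb EQ$.

Next, fix the records. Splitting $f_i$ into its two terms gives
$$Q\le\frac2N\mathbb E_\sigma\sup_g\sum_{i\in\mathcal D}\sigma_i\ell(Y_ig(X_i))+\frac2M\mathbb E_\sigma\sup_g\sum_{j\in\mathcal E}\sigma_jW_j\tilde\ell(g(X_j)).$$
The last expression in (4) is monotone in the increments $|\phi(g)-\phi(h)|$. We may therefore replace $\ell(Y_ig(X_i))$ by $Lg(X_i)$, and $W_j\tilde\ell(g(X_j))$ by $\tilde Lg(X_j)$, again one index at a time. This proves $Q\le2\mathcal R$. ∎

### A.3 Proof of Theorem 1

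Since $\widetilde J=\max\{\widehat J,\widehat J^{(+)}\}$, the definitions of the two minimizers give
$$\widehat J(\hat g)\le\widehat J(\tilde g)\le\widetilde J(\tilde g)\le\max\{\widehat J(g^*),\widehat J^{(+)}(g^*)\}.\tag{5}$$
Also, $J\le\widehat J+\Phi$ on $\mathcal H$. Hence
$$\max\{J(\hat g),J(\tilde g)\}-J(g^*)\le\max\{F_1,F_2\},\tag{6}$$
where
$$F_1=\Phi+\widehat J(g^*)-J(g^*),\qquad F_2=\Phi+\widehat J^{(+)}(g^*)-J(g^*).$$

By Lemmas 1 and 2, each of $F_1,F_2$ has mean at most $\mathbb EQ\le2\,\mathbb E\mathcal R$. Changing $Z_i$ changes each by at most $2c_i$. By Proposition 1, each exceeds $2\,\mathbb E\mathcal R+\varepsilon_\delta$ with probability at most $\exp(-\varepsilon_\delta^2/(2v))=\delta/2$. A union bound proves (1).

For (2), use (5) and delete $\Phi$ from $F_1$ and $F_2$. The means are then at most $0$ and the differences at most $c_i$, so the same argument applies with $\varepsilon_\delta/2$. ∎

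### A.4 Proof of Theorem 2

This supplement uses a variant of Hoeffding's lemma.

**Lemma 3.** For random variables $a\in[0,1]$ and $b\in[-1,1]$, and for $0<s\le1/2$,
$$\log\mathbb Ee^{s(b-4a)}-s\,\mathbb E[b-a]\le s^2/2.$$

*Proof.* Put $m=s/\sinh s$ and $\psi(a,b)=me^{s(b-4a)}-s(b-a)$. Since $\log x\le mx-1-\log m$, the left side is at most $\mathbb E\psi(a,b)-1-\log m$. We have $\psi(0,\pm1)=s\coth s$ and
$$\psi(0,b)-\psi(1,b)\ge me^{-s}(1-e^{-4s})-s=s\,(2e^{-2s}+2e^{-4s}-1)\ge0,$$
because $2e^{-1}+2e^{-2}>1$. The convex function $\psi$ is thus at most $s\coth s$ at the four corners of $[0,1]\times[-1,1]$, and hence on the whole rectangle. Finally,
$$s\coth s-1+\log\frac{\sinh s}s\le\frac{s^2}3+\frac{s^2}6,$$
since $s\cosh s\le(1+s^2/3)\sinh s$ and $\sinh s\le se^{s^2/6}$ hold term by term in the power series. ∎

The excess risk never exceeds $C_\ell$, so we may assume $\varepsilon_\delta\le C_\ell$. Then $\lambda=\varepsilon_\delta/v$ satisfies $\lambda c_k\le1/2$ for all $k$. Define
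$$q_k(t)=2\,\mathbb E_\sigma\sup\Big[4\sum_{i<k}\sigma_if_i+t\sigma_kf_k+\sum_{i>k}\sigma_if_i\Big].$$
Put $Q_0=Q$ and $Q_k=q_k(4)$, so that $Q_{k-1}=q_k(1)$ and $Q_N=4Q$. The value $q_k(0)$ does not depend on $Z_k$. By (4) and by convexity in $t$, respectively,
$$0\le q_k(1)-q_k(0)\le c_k,\qquad q_k(4)-q_k(0)\ge4\,(q_k(1)-q_k(0)).$$

Let $\mathbb E_k$ denote expectation given $Z_1,\dots,Z_k$, and set $a_k=\mathbb E_k[q_k(1)-q_k(0)]/c_k\in[0,1]$. Since $\mathbb E_kq_k(0)=\mathbb E_{k-1}q_k(0)$,
$$\mathbb E_kQ_k-\mathbb E_{k-1}Q_{k-1}\ge c_k(4a_k-\mathbb E_{k-1}a_k).$$

Fix $F\in\{F_1,F_2\}$. Given $Z_1,\dots,Z_{k-1}$, the variable $\mathbb E_kF$ lies in an interval of length $2c_k$. Hence $\mathbb E_kF-\mathbb E_{k-1}F=c_k(b_k-\mathbb E_{k-1}b_k)$ for some $b_k\in[-1,1]$. Therefore $U_k=\mathbb E_k[F-Q_k]$ satisfies
$$U_k-U_{k-1}\le c_k\big(b_k-4a_k-\mathbb E_{k-1}[b_k-a_k]\big).$$
Lemma 3 with $s=\lambda c_k$ gives $\mathbb E_{k-1}e^{\lambda(U_k-U_{k-1})}\le e^{\lambda^2c_k^2/2}$. We have $U_0=\mathbb EF-\mathbb EQ\le0$ and $U_N=F-4Q$. Iterating over $k$ and applying Markov's inequality yields
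$$\Pr(F>4Q+\varepsilon_\delta)\le e^{\lambda^2v/2-\lambda\varepsilon_\delta}=\delta/2.$$
Now (3) follows from (6), a union bound, and $4Q\le8\mathcal R$. ∎

## Appendix B: Two Conditions Implicit in the Original Proofs

**Assumption 2.** A time window and a time-invariant delay distribution do not suffice by themselves. Let $T=2\tau$, and let equally many samples arrive at each of the times $1,\dots,T$. Let $\Pr(C=+1)=3/8$, and let every positive label appear after exactly $\tau$ periods. Take the logistic loss, for which $\ell(-1)-\ell(1)=1$, and let $\mathcal H$ consist of the constants $\pm1$. The risk minimizer is $g^*=-1$.

Here $M=N/2$, and as $N\to\infty$,
$$\widehat J^{(+)}(g)\to\tfrac9{16}\ell(g),\qquad\widehat J^{(-)}(g)\to\tfrac7{16}\ell(-g)$$
in probability. Both methods therefore select $+1$ with probability tending to one. The left side of (1) tends to $1/4$ and that of (2) to $1/16$, while the bounds of [11] tend to zero.

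**The Lipschitz constant.** Replacing $(\mathcal H,\ell)$ by $(\eta\mathcal H,\ell(\cdot/\eta))$ leaves all risks and the supremum of the loss unchanged, but multiplies both complexities by $\eta$. If their coefficient were only that supremum, letting $\eta\to0$ would give a vanishing excess risk bound for empirical minimizers over any bounded class. This fails even without delay. With non-atomic features and noiseless labels, a minimizer over all measurable $\pm1$-valued functions can be correct on the sample and wrong everywhere else.
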